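# Maximum likelihood under a molecular clock: hardness and constant-factor approximation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

**Motivation:** Chor and Tuller (2005) proved that maximum likelihood (ML) reconstruction of evolutionary trees is NP-hard under a molecular clock, and that the log-likelihood is hard to approximate within 1.00175. Constant-factor algorithms are now known for trees without a clock. With a clock, the best known ratio for $n$ species is $n+\varepsilon$.

**Results:** We place the approximability of clock ML between two constants, for the Neyman, Jukes–Cantor and all other symmetric models. (1) Using the recently announced proof of the Unique Games Conjecture, we show that the log-likelihood of the best clock tree cannot be approximated within 1.027 unless $\mathrm{NP}\subseteq\mathrm{BPP}$. (2) We give a deterministic polynomial time algorithm with ratio $2(1+\mathrm e)<7.44$ on every input. The guarantee holds even against the best tree without a clock.

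## 1 INTRODUCTION

A molecular clock requires all present-day species to be equally distant from the root of their tree. This constraint ties together the lengths of edges that are far apart, and so it changes the problem of maximizing likelihood (Felsenstein, 1981).

Chor and Tuller (2005) showed that ML is NP-hard under a clock, and that approximating the log-likelihood within 1.00175 is NP-hard. Their two proofs use the same instances, so the factor carries over to clock trees. They also gave an approximation algorithm for sparse inputs, without a clock.

Later work has mostly concerned unconstrained trees. Roch (2006), building on Tuffley and Steel (1997), transferred hardness of approximation from parsimony to ML. Explicit factors are 359/358 for parsimony (Hauptmann and Lamp, 2008) and 1.004 for the related discrete Steiner problem in Hamming space (Fleischmann *et al.*, 2025). Spanning and Steiner trees give constant ratios for ancestral likelihood (Elias and Tuller, 2007; Alon *et al.*, 2010). Foroughmand-Araabi and Goliaei (2026) obtained ratio $2\ln 4+\varepsilon$ for ML itself. For two-state clock trees, however, their ratio is $n+\varepsilon$, and we know of no better one.

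This paper improves both bounds for clock trees. We first express the clock likelihood of certain inputs through a problem of covering points by lines. We then prove a gap for the covering problem, which gives the factor 1.027. The reduction is randomized, so it assumes $\mathrm{NP}\not\subseteq\mathrm{BPP}$ rather than $\mathrm P\ne\mathrm{NP}$. It uses the Unique Games Theorem, at present a preprint (OpenAI, 2026). Without that preprint, the result is conditional on the conjecture of Khot (2002).

Finally, we reduce the approximation ratio from $n+\varepsilon$ to $2(1+\mathrm e)$. The algorithm rebuilds a minimum spanning tree at several scales and outputs both a topology and edge lengths. This result is unconditional. It needs neither sparseness nor a routine for optimizing edge lengths.

## 2 MODEL, DEFINITIONS AND NOTATIONS

Fix a number of states $c\ge2$. The Neyman model has $c=2$ and the Jukes–Cantor model has $c=4$. The input is a set $S\subseteq\mathbb Z_c^k$ of $n\ge2$ distinct strings. Repeated strings could be attached by edges of length zero without changing any optimum. We write $d(s,s')$ for the fraction of sites where $s$ and $s'$ differ, and $H(x)=-x\ln x-(1-x)\ln(1-x)$.

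DEFINITION 2.1. *A tree for $S$ is a rooted tree with leaf set $S$ and edge lengths $q_e\ge0$. It is a clock tree if its vertices have heights, equal to zero at the leaves, such that each $q_e$ is the height of the parent minus the height of the child.*

At each site, edge $e$ undergoes a Poisson number of substitutions with mean $q_e$. Each substitution moves to a uniformly chosen different state. The two ends of the edge then differ with probability
$$p_e=(1-1/c)\bigl(1-\exp(-cq_e/(c-1))\bigr).$$
Different edges and different sites are independent.

DEFINITION 2.2. *The likelihood $L(S|T)$ is the sum, over all labellings of the internal vertices by strings, of the product of the transition probabilities over edges and sites. Put $\operatorname{cost}(T)=-\ln L(S|T)$. Its infimum over all trees is $\mathrm{OPT}(S)$, and its infimum over clock trees is $\mathrm{OPT}_{\rm MC}(S)$.*

As in Chor and Tuller (2005), the probability of the root string is omitted. Including it adds $k\ln c$ to every cost. Both main theorems hold under either convention.

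We use three elementary facts.

**(F1)** Each edge adds an independent increment in $\mathbb Z_c$. The likelihood of a site is the probability that these increments produce all the observed differences between leaves.

**(F2)** Suppressing a vertex with one child, or refining a vertex by edges of length zero, does not change the likelihood.

**(F3)** Fix a labelling, and let $d_e$ be the distance between the labels at the ends of $e$. Keeping only this labelling, and only histories with at most one substitution per edge and site, gives
$$\frac{\operatorname{cost}(T)}k\le\sum_e q_e+\sum_{e:\,d_e>0}d_e\ln\frac{c-1}{q_e}.\tag{1}$$

DEFINITION 2.3. *A line in $[Q]^z$ consists of $Q$ points that agree outside one coordinate, called its direction. For $Y\subseteq[Q]^z$, let $\tau(Y)$ be the least number of lines covering $Y$. Encode a point $y$ by $z$ blocks of $Q$ bits, where block $i$ has a single 1, in position $y_i$. The resulting set of strings is $S(Y)$. It has $n=|Y|$ and $k=zQ$.*

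These strings generalize the edge strings of Day *et al.* (1986). The covering problem is closely related to the Johnson coverage problem of Cohen-Addad *et al.* (2022).

## 3 RESULTS

### 3.1 Molecular clock and line covers

In this subsection $z\ge3$ is fixed, $Q\to\infty$, and $n/Q^{z-2}\to\infty$.

LEMMA 3.1. $\mathrm{OPT}_{\rm MC}(S(Y))\le(n+\tau(Y)+o(n))\ln k$.

PROOF. Assign each point to a line of a minimum cover. If that line has direction $i$, obtain the parent of the point's string by erasing the 1 in block $i$. This gives $\tau(Y)$ parents. Obtain further ancestors by repeatedly erasing the last 1, until the zero string is reached. There are at most $2^zQ^{z-2}=o(n)$ such ancestors.

All leaves have depth $z$, so giving every edge length $1/k$ produces a clock tree. By (1), each edge contributes at most $\ln k+O(1)$ to its cost. ∎

The lower bound follows Chor and Tuller's idea of cutting a tree into small pieces.

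LEMMA 3.2. $\mathrm{OPT}(S(Y))\ge(n+\tau(Y)-o(n))\ln k$.

PROOF. Let $Y'\subseteq Y$ have at least two points. We claim that every labelled tree for $S(Y')$ has at least
$$b(Y')=|Y'|+\tau(Y')-1$$
changes. Replace all nonzero states by 1, and replace each edge by a shortest path in $\{0,1\}^k$. This gives a connected subgraph of the cube with no more edges than there were changes.

Each string of $S(Y')$ has a neighbour in this subgraph, of weight $z\pm1$. The points adjacent to any one string of weight $z\pm1$ lie on one line, whose direction is the block that does not have exactly one 1. The subgraph therefore has at least $|Y'|+\tau(Y')$ vertices, and the claim follows.

Now let $T$ be a tree for $S(Y)$, binary by (F2), and fix $t\ge2$. Repeatedly choose a lowest vertex with at least $t$ remaining leaves below it, and remove these leaves as a group. This gives groups $Y_i$ with $t\le|Y_i|<2t$, and fewer than $t$ leaves remain. The groups span edge-disjoint subtrees $T_i$. By (F1),
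$$L(S(Y)|T)\le\prod_iL(S(Y_i)|T_i).$$

Suppress the one-child vertices of $T_i$, and let $p$ be its largest edge probability. Some two leaves differ with probability at least $p$, so a constant site has likelihood at most $1-p$. At most $2tz$ sites are non-constant. They have at most $c^{4t^2z}$ joint labellings, each contributing at most $p^{b}$, where $b=b(Y_i)\le4t$. For large $k$,
$$L(S(Y_i)|T_i)\le c^{4t^2z}p^{b}\,\mathrm e^{-pk/2}\le c^{4t^2z}\,b!\,(2/k)^{b}.$$
Since $\tau$ is subadditive,
$$\operatorname{cost}(T)\ge(n+\tau(Y)-2t-n/t)\ln k-O_{t,z,c}(n).$$
This holds for every fixed $t$, which proves the lemma. ∎

### 3.2 Hardness of approximating clock ML

We construct a gap for $\tau$ in three steps. The first produces a weighted covering problem. The second transfers it to points and lines. The third samples points so that no line contains more than 20 of them.

Two external results are needed. A *unique game* is a bipartite multigraph with a permutation $\sigma_g$ of $[R]$ on each edge $g=(x,v)$. A labelling $\lambda$ satisfies $g$ if $\sigma_g(\lambda(v))=\lambda(x)$. The value of the game is the largest fraction of edges satisfied by one labelling.

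THEOREM 3.3 (OpenAI, 2026; see Khot and Regev, 2008, for the unweighted form). *For every $\delta>0$ there are $R$ and a polynomial time reduction from 3SAT to unique games over $[R]$ such that satisfiable formulas give value at least $1-\delta$, and unsatisfiable formulas give value at most $\delta$.*

Give $\{0,1\}^R$ the product measure in which each bit has mean $1/11$. The low-degree influence $\operatorname{Inf}_i^{\le r}(f)$ is the sum of the squared Fourier coefficients of $f$ on sets of size at most $r$ that contain $i$. It is convex in $f$. For $[0,1]$-valued $f$ it is at most 1, and its sum over $i$ is at most $r$.

THEOREM 3.4 (Mossel, 2010; a case of Theorem 2.5 in Austrin and Mossel, 2008). *Let $\mathcal D$ be a pairwise independent distribution of full support on $\{0,1\}^{12}$ whose bits have mean $1/11$. Let $w_1,\dots,w_{12}$ be the rows of a matrix with $R$ independent columns drawn from $\mathcal D$. For every $\varepsilon>0$ there are $r$ and $\iota>0$, independent of $R$, such that every $f:\{0,1\}^R\to[0,1]$ with $\max_i\operatorname{Inf}_i^{\le r}(f)<\iota$ satisfies*
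$$\Bigl|\mathbb E\prod_jf(w_j)-(\mathbb Ef)^{12}\Bigr|\le\varepsilon.$$

The first step is the test of Austrin and Mossel, with biased bits and without folding. For a distribution $P$ on $V^{12}$, write $P[h]=\mathbb E_{a\sim P}\prod_jh(a_j)$. For a distribution $\xi$ on $V$, write $\xi(h)$ for the mean of $h$.

LEMMA 3.5. *Fix a rational $\varepsilon\in(0,1)$. From a formula one can compute in polynomial time a rational distribution $P$ on a set $V^{12}$. Its marginals all equal one distribution $\pi$, with $1/\min\pi$ polynomially bounded. Moreover:*

1. *If the formula is satisfiable, there is $C_0\subseteq V$ with $\pi(C_0)=1/11$ such that a tuple drawn from $P$ misses $C_0$ with probability at most $\varepsilon$.*
2. *Otherwise there is a random distribution $\xi$ on $V$, with $\mathbb E\xi=\pi$, such that $|P[h]-\mathbb E\,\xi(h)^{12}|\le\varepsilon$ for all $h:V\to[0,1]$.*

PROOF. Give each unit vector of $\{0,1\}^{12}$ probability $10/121$, and the all-ones vector probability $1/121$. The bits are then pairwise independent with mean $1/11$. Obtain $\mathcal D$ by mixing in the product distribution with weight $\varepsilon/2$. Let $r,\iota$ come from Theorem 3.4 with error $\varepsilon/2$. Take a game from Theorem 3.3, without isolated vertices, with $\delta\le\min\{\varepsilon/24,\ \varepsilon\iota^2/(8r)\}$.

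Let $V$ consist of the pairs $(v,w)$, where $v$ is a right vertex and $w\in\{0,1\}^R$. To sample from $P$, choose a left vertex $x$ with probability proportional to its degree. Choose twelve independent uniform edges $g_j=(x,v_j)$ at $x$, and rows $w_j$ as in Theorem 3.4. Output $a_j=(v_j,w_j\circ\sigma_{g_j})$. The claims about the marginals are immediate.

For (1), let $\lambda$ be an optimal labelling and put $C_0=\{(v,w):w_{\lambda(v)}=1\}$. A tuple misses $C_0$ only if some $g_j$ is unsatisfied or column $\lambda(x)$ is zero. This has probability at most $12\delta+\varepsilon/2\le\varepsilon$.

For (2), let $\xi$ be the law of $a_1$ given $x$, and put $f_x(w)=\mathbb E_{g=(x,v)}h(v,w\circ\sigma_g)$. Then $P[h]=\mathbb E\prod_jf_x(w_j)$ and $\xi(h)=\mathbb Ef_x$. Call $x$ bad if $\operatorname{Inf}^{\le r}_i(f_x)\ge\iota$ for some $i$, and give it the label $i$. By convexity, at least a fraction $\iota/2$ of the edges $g=(x,v)$ at a bad vertex satisfy
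$$\operatorname{Inf}^{\le r}_{\sigma_g^{-1}(i)}(h(v,\cdot))\ge\iota/2.$$
Each $v$ has at most $2r/\iota$ coordinates with influence this large. Label $v$ by a random one, if there is any. This shows that $\Pr(x\text{ bad})\,\iota^2/(4r)\le\delta$, so $\Pr(x\text{ bad})\le\varepsilon/2$. Theorem 3.4 applies to all other $x$. ∎

For the second step, let $\mathcal L$ be the set of lines of $[Q]^z$, and let $\ell_i(y)$ be the line through $y$ in direction $i$. Given $\rho\in(0,1)$, independently *mark* each line by $a\in V$ with probability $\rho\pi(a)$, and leave it unmarked with probability $1-\rho$. Put
$$\nu_a(\ell)=\frac{\mathbf 1[\ell\text{ has mark }a]}{\rho\pi(a)},\qquad B=\frac1{\rho\min\pi},\qquad N=\rho|\mathcal L|.$$

A line in a given direction is specified by $z-1$ coordinates. A *box test* on such lines is a product of $z-1$ Boolean functions, the $j$-th of which ignores the $j$-th of these coordinates. For $F:\mathcal L\to\mathbb R$, let $\|F\|$ be the maximum of $|\mathbb E\,F\psi|$ over directions and box tests $\psi$. The mean is over the lines in that direction.

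The next lemma is a dense model theorem in the sense of Green and Tao (2008); see Conlon *et al.* (2015) for hypergraph versions. The minimax argument is due to Gowers (2010) and Reingold *et al.* (2008).

LEMMA 3.6. *Fix $z\ge3$ and let $\zeta\in(0,1)$. If $Q$ exceeds a suitable polynomial in $B$ and $1/\zeta$, then with probability at least 0.99 the following hold for all $a\in V$:*

1. $\|\nu_a-1\|\le\zeta$.
2. *For every $A\subseteq\mathcal L$ there is $f:\mathcal L\to[0,1]$ with $\|\mathbf 1_A\nu_a-f\|\le\zeta$.*

PROOF. Fix $a$ and a direction. Let $\mathcal K$ be the convex hull of the box tests and their negatives, and put $t=\lceil4B^2/\zeta^2\rceil$. By random sampling, every $\psi\in\mathcal K$ is within mean absolute error $t^{-1/2}$ of an average $\psi'$ of $t$ signed tests. There are at most $2^{t(zQ^{z-2}+1)}$ such averages.

Write $\psi_+=\max(\psi,0)$. For each $\psi'$, Hoeffding's inequality gives
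$$\Pr\bigl(|\mathbb E(\nu_a-1)\psi'_+|>\zeta/2\bigr)\le2\exp\bigl(-\zeta^2Q^{z-1}/(2B^2)\bigr).$$
Take a union bound over the averages, the directions and the $|V|\le B$ marks. For polynomially large $Q$, with probability at least 0.99 none of these events occurs. Then $|\mathbb E(\nu_a-1)\psi_+|\le\zeta$ for all $\psi\in\mathcal K$, which includes (1).

For (2), treat each direction separately. By the minimax theorem,
$$\min_{0\le f\le1}\max_{\psi\in\mathcal K}\mathbb E(\mathbf 1_A\nu_a-f)\psi=\max_{\psi\in\mathcal K}\bigl(\mathbb E\,\mathbf 1_A\nu_a\psi-\mathbb E\psi_+\bigr)\le\max_{\psi\in\mathcal K}\mathbb E(\nu_a-1)\psi_+\le\zeta.\qquad∎$$

A *flag* is a point $y$ with an ordered list of twelve distinct directions $i_1,\dots,i_{12}$. The lines $\ell_{i_j}(y)$ are its *main lines*. The other lines through $y$ are its *side lines*. Its weight is
$$\frac1{\#\text{flags}}\sum_{a\in V^{12}}P(a)\prod_j\nu_{a_j}(\ell_{i_j}(y)).$$
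For a function $h$ on lines, let $\Omega[h]$ be the weighted sum over flags of $\prod_jh(\ell_{i_j}(y))$. Finally, put
$$\theta=1-0.9^{11},\qquad G=\frac{\theta^{12}}{(1-0.9^{12})^{11}}=0.4195\ldots$$
With $\kappa=0.9^{12}$, we have $u+\theta s=(1-\kappa)\frac{\theta(u+s)}{1-\kappa}+\kappa\frac u{0.9}$. Convexity of the twelfth power therefore gives
$$(u+\theta s)^{12}-u^{12}\le G(u+s)^{12}\qquad(u,s\ge0).\tag{2}$$

LEMMA 3.7. *For every $\eta\in(0,1)$ there are $z\ge13$ and $\varepsilon>0$ with the following property. For any fixed $\rho$, and all $Q$ above a polynomial in the size of the formula, with probability at least 0.99:*

1. *The number of marked lines is within $\eta N$ of $N$. For every $A\subseteq\mathcal L$, the flags with a side line in $A$ have total weight at most $z|A|/|\mathcal L|+\eta$.*
2. *If the formula is satisfiable, there is a set $C$ of at most $(1/11+\eta)N$ lines such that the flags with no main line in $C$ have total weight at most $\eta$.*
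3. *If it is unsatisfiable, then all sets $C\subseteq A$ of marked lines satisfy*
$$\Omega[\mathbf 1_A]\ge(|A|/N)^{12}-\eta,$$
$$\Omega[\mathbf 1_{A\setminus C}+\theta\mathbf 1_C]-\Omega[\mathbf 1_{A\setminus C}]\le G\,\Omega[\mathbf 1_A]+\eta.$$

PROOF. Apply Lemma 3.6 with $\zeta=\varepsilon/(26(2B)^{12})$. Consider at most thirteen distinct directions $i_j$, and functions $F_j,f_j:\mathcal L\to[0,2B]$ with $\|F_j-f_j\|\le2\zeta$. Then
$$\Bigl|\mathbb E_y\prod_jF_j(\ell_{i_j}(y))-\mathbb E_y\prod_jf_j(\ell_{i_j}(y))\Bigr|\le\varepsilon.\tag{3}$$
To see this, replace one factor at a time. When replacing factor $j$, fix $y_{i_j}$. The product of the other factors, divided by $(2B)^{12}$, is a convex combination of box tests. So each replacement costs at most $2\zeta(2B)^{12}$.

The number of lines marked $a$ is $N\pi(a)\,\mathbb E\nu_a$, and $|\mathbb E\nu_a-1|\le\zeta$. This gives the count in (1). For the rest of (1), use (3) to replace each $\nu_{a_j}$ by 1, with $\mathbf 1_A$ as a thirteenth factor. Summing over the side directions gives at most $z|A|/|\mathcal L|+z\varepsilon$.

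For (2), take the lines with marks in $C_0$. There are at most $(1+\zeta)N/11$ of them. By (3), the flags that they miss have weight at most $\varepsilon(1+\varepsilon)$.

For (3), let $u_a$ and $s_a$ be the functions that Lemma 3.6 supplies for $A\setminus C$ and $C$. Put
$$u^y(a)=\frac1z\sum_iu_a(\ell_i(y)),\qquad s^y(a)=\frac1z\sum_is_a(\ell_i(y)).$$
Let $t\in[0,1]$. In $\Omega[\mathbf 1_{A\setminus C}+t\mathbf 1_C]$, use inequality (3) to replace $(\mathbf 1_{A\setminus C}+t\mathbf 1_C)\nu_a$ by $u_a+ts_a$. All factors now lie in $[0,2]$. Choosing the twelve directions independently, instead of distinct, therefore changes the result by $O(1/z)$. The new expression is $\mathbb E_yP[u^y+ts^y]$. Lemma 3.5, applied to $(u^y+ts^y)/2$, gives
$$\Omega[\mathbf 1_{A\setminus C}+t\mathbf 1_C]=\mathbb E_{y,\xi}\bigl(\xi(u^y)+t\,\xi(s^y)\bigr)^{12}+O(\varepsilon+1/z),$$
with an absolute implied constant.

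Since $\mathbb E\xi=\pi$, the mean of $\xi(u^y)+\xi(s^y)$ is within $2\zeta$ of $|A|/N\le2$. Jensen's inequality gives the first assertion, and inequality (2) gives the second, both with error $O(\varepsilon+1/z)$. Choose $z$ large and then $\varepsilon$ small. ∎

The third step bounds the number of points on a line. Random sampling is a standard way to reduce degrees; see, for example, Lee and Manurangsi (2023).

LEMMA 3.8. *There are a constant $z\ge13$ and a randomized polynomial time procedure that, given a formula, either accepts or outputs $Y\subseteq[Q]^z$ with $n=|Y|=\Theta(Q^{z-1})$. Here $Q$ is at least the size of the formula. For large formulas, with probability at least 0.97:*

1. *If the formula is satisfiable, the procedure accepts or $\tau(Y)\le0.0546\,n$.*
2. *Otherwise it outputs $Y$ with $\tau(Y)\ge0.0831\,n$.*

PROOF. Put $\delta_0=10^{-4}$ and $\omega=(\delta_0/2)^{12}/2$. Let $\eta>0$ be a rational constant, sufficiently small compared with $\omega$. Apply Lemma 3.7 with $\rho=\eta/(3z^2)$, and assume that its conclusions hold. As $z$ is constant, there are polynomially many flags.

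Choose $n=\lfloor(1-\delta_0)\,20N/12\rfloor$ flags, one at a time, using the following terms.

- A marked line is *free* if it is a main line of fewer than 20 earlier flags.
- A line is *blocked* if it is marked or contains the point of an earlier flag.
- A flag is *eligible* if all its main lines are free and none of its side lines is blocked.

If the eligible flags have total weight less than $\omega$, accept. Otherwise choose one with probability proportional to its weight. Let $Y$ be the set of chosen points.

A side line of a chosen flag is unmarked. If it contained the point of another chosen flag, it would be a side line of both, and the later flag would be ineligible. Hence the points are distinct, and a side line covers only one of them. It follows that some minimum cover of $Y$ uses only marked lines.

*Satisfiable formulas.* At each step, the chance of choosing a flag with no main line in the set $C$ of Lemma 3.7(2) is at most $\eta/\omega$. By Markov's inequality, with probability at least 0.99 there are at most $100\eta n/\omega$ such flags. Cover their points individually. Then
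$$\tau(Y)\le(1/11+\eta)N+100\eta n/\omega\le0.0546\,n,$$
because $3/(55(1-\delta_0))<0.05456$.

*Unsatisfiable formulas.* Let $A$ be the set of free lines at some step. At most $12n/20$ marked lines are not free, so $|A|\ge\delta_0N/2$. At most $2N+zn\le3zN$ lines are blocked. By Lemma 3.7(1), flags with a blocked side line have weight at most $2\eta$. The eligible weight $E$ thus satisfies
$$E\ge\Omega[\mathbf 1_A]-2\eta\ge2\omega-3\eta\ge\omega,$$
and the procedure does not accept.

Put $\mu=0.1385$, and fix a set $C$ of at most $\mu N$ marked lines. Let $Z_t$ count the main lines of the $t$-th flag that lie in $C$. Apply Lemma 3.7(3) to $C\cap A$. Conditional on any history,
$$\mathbb E\bigl[\theta^{Z_t}\mathbf 1[Z_t\ge1]\bigr]\le\frac{G\,\Omega[\mathbf 1_A]+\eta}{E}\le G+\frac{3\eta}\omega.$$
If $C$ covers $Y$, then every $Z_t\ge1$, while $\sum_tZ_t\le20\mu N$. Markov's inequality for $\prod_t\theta^{Z_t}\mathbf 1[Z_t\ge1]$ gives
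$$\Pr(C\text{ covers }Y)\le\theta^{-20\mu N}(G+3\eta/\omega)^n.$$

There are at most $\exp(N(H(\mu)+O(\eta)))$ choices of $C$. Numerically,
$$H(\mu)<0.40224,\qquad\ln(1/\theta)<0.37661,\qquad\ln G<-0.86849,$$
and so
$$H(\mu)+20\mu\ln(1/\theta)+\tfrac53(1-\delta_0)\ln G<-0.0018.$$
For small $\eta$ and large $N$, the union bound is at most $\exp(-N/1000)$. Outside this event, $\tau(Y)>\mu N\ge0.0831\,n$.

Sampling the rational probabilities with fair coins adds only an exponentially small error. ∎

THEOREM 3.9. *For every fixed $c\ge2$, no polynomial time algorithm approximates $\mathrm{OPT}_{\rm MC}$ within a factor of 1.027, unless $\mathrm{NP}\subseteq\mathrm{BPP}$.*

PROOF. Run the procedure of Lemma 3.8 and, if it outputs $Y$, form $S(Y)$. Suppose that the conclusion of that lemma holds. By Lemma 3.1, a satisfiable formula gives
$$\mathrm{OPT}_{\rm MC}\le(1.0546+o(1))\,n\ln k.$$
By Lemma 3.2, an unsatisfiable formula gives
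$$\mathrm{OPT}_{\rm MC}\ge\mathrm{OPT}\ge(1.0831-o(1))\,n\ln k.$$
Since $1.0831/1.0546>1.027$, the assumed algorithm would decide 3SAT with bounded error. The root term $k\ln c=o(n)$ does not affect the gap. ∎

The proof separates a good clock tree from all trees, so the same factor also applies to $\mathrm{OPT}$.

### 3.3 Approximation for arbitrary inputs

Define the nondecreasing function
$$\varphi(d)=H(d')+d'\ln(c-1),\qquad d'=\min\{d,\,1-1/c\}.$$
It is the optimal cost per site for two strings at distance $d$. Let $M$ be a minimum spanning tree of $S$ under $d$. Write $d_g$ for the length of its edge $g$, and put $\Phi=\sum_{g\in M}\varphi(d_g)$. Since $\varphi$ is monotone, $M$ is also a minimum spanning tree under $\varphi\circ d$.

LEMMA 3.10. $k\Phi\le2\,\mathrm{OPT}(S)$.

PROOF. We use a case of the generalized Hölder inequality of Finner (1992). Suppose that events $E_i$ are determined by independent variables, and that each variable is used by at most two events. Then $\Pr(\bigcap_iE_i)\le\prod_i\Pr(E_i)^{1/2}$.

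Given a tree $T$, list its leaves cyclically as $s_1,\dots,s_n$ in depth-first order. Each edge lies on at most two of the paths between consecutive leaves. At a given site, let $E_i$ be the event that the increments on the $i$-th path produce the observed difference. Apply (F1) and Finner's inequality, and multiply over the sites. Each path gives a two-leaf likelihood, so
$$\operatorname{cost}(T)\ge\frac k2\sum_i\varphi(d(s_i,s_{i+1}))\ge\frac k2\,\Phi.\qquad∎$$

It remains to turn $M$ into a clock tree of cost at most $(1+\mathrm e)k\Phi$. We cut $M$ into nested cells, and place a compressed copy of each cell in a band of heights of its own scale. Put
$$\gamma=\log_2(c-1),\qquad K=\lceil\log_2k\rceil,\qquad\beta_g=\log_2(1/d_g).$$

**Cuts.** Root $M$, and let $D(v)$ be the distance from the root to $v$ along $M$. Call an edge *long* if $d_g\ge d_0$, where $d_0=0.1$ for $c\le4$ and $d_0=0.3$ for $c\ge5$. The other edges are *short*.

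Choose a shift $\sigma\in[0,1)$. For a long edge put $X_g=0$. For a short edge from $u$ to its child $v$, let $X_g$ be the least integer $b\ge0$ such that $(D(u),D(v)]$ meets $\sigma+2^{-b}\mathbb Z$. Since $d_g\ge1/k$, we have $X_g\le K$.

**Cells.** A *scale sequence* is a sequence of integers $0=b_0<b_1<\dots<b_J$, with $J\ge1$, such that
$$K\le b_J\le3(K+5+\gamma),\qquad b_{j+1}\ge b_j+8\ \text{ for }1\le j<J.$$
Put $r_j=2^{-b_j}$. The *$j$-cells* are the components of $M$ after deleting all edges with $X_g\le b_j$. The *top* of a cell is its vertex nearest to the root. Write $\operatorname{top}_j(v)$ for the top of the $j$-cell containing $v$. Then $D(v)-D(\operatorname{top}_j(v))<r_j$, and the $J$-cells are single vertices.

**The clock tree.** Put $\alpha_j=r_{j+1}/r_j$ and $h_j=\sum_{i=j+1}^Jr_i$. For $v\in S$ and $0\le j\le J$, create a vertex $(v,j)$ labelled $v$. The vertex $(v,J)$ is the leaf for $v$ and has height 0. For $j<J$, the height of $(v,j)$ is
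$$h_j-\alpha_j\bigl(D(v)-D(\operatorname{top}_j(v))\bigr)\in(h_{j+1},h_j].$$
Parents are assigned as follows.

- If $v\ne\operatorname{top}_j(v)$, the parent of $(v,j)$ is $(u,j)$, where $u$ is the parent of $v$ in $M$.
- If $v=\operatorname{top}_j(v)$ and $j\ge1$, the parent of $(v,j)$ is $(v,j-1)$.

Parents are higher than their children, and there is one component for each 0-cell. Delete all vertices that are not ancestors of, or equal to, some $(v,J)$. In each component, also delete the vertices above the highest branching vertex, or above the leaf if there is only one. Finally, attach the components to a new root at height $1+\lceil\log_2(100nk)\rceil$. Call this clock tree $T(\sigma,b)$.

LEMMA 3.11. *We have $\operatorname{cost}(T(\sigma,b))/(k\ln2)\le\sum_{g\in M}W_g+0.03/k$, where $W_g=\log_2c$ if $X_g=0$, and*
$$W_g=4r_i+d_g\Bigl(\beta_g+\sum_{j=1}^i(b_j+\gamma)\Bigr)\quad\text{if }b_{i-1}<X_g\le b_i.$$

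PROOF. All costs below are per site.

*The new root.* As $h_0<1$, every transition probability on an edge from the root is at least $(1-1/(100nk))/c$. Suppose there are $m$ components. Summing over the $c$ root states shows that joining them adds at most $(m-1)\ln c+0.02/k$ to their costs. Here $m-1$ is the number of edges with $X_g=0$. We bound the costs of the components by (1).

*Total length.* Let $m_j$ count the edges with $b_j<X_g\le b_{j+1}$. This is the number of $(j+1)$-cells minus the number of $j$-cells.

The total length of a clock tree equals the height of its root plus
$$\sum_{w\text{ internal}}(\#\text{children of }w-1)\cdot\operatorname{height}(w).$$
If the root branches, the length is at most twice this sum. Consider a $j$-cell with $s$ subcells. Its surviving copy, together with the $s$ edges into layer $j+1$, is a tree with $s$ leaves. The coefficients in the sum therefore add up to $s-1$ on this copy, and to $m_j$ on layer $j$. The components thus have total length at most
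$$2\sum_jm_jh_j\le\frac{512}{255}\sum_jm_jr_{j+1}.$$

*Substitutions.* Edges between layers join equal labels. Within layer $j$, the surviving copy of a cell is the union of the paths from its top to the tops of its $s$ subcells. Split this union at these tops and at its branching vertices. This gives at most $2(s-1)$ paths, and hence at most $2m_j$ paths in the layer. By (F2), each can be treated as one edge.

Let such a path have length $\Delta$ in $M$. Its length in the clock tree is $\alpha_j\Delta<1$, and its end labels are at distance at most $\Delta$. It contributes at most $\Delta\ln((c-1)/(\alpha_j\Delta))$ to the second sum of (1). Moreover,
$$\Delta\ln\frac1\Delta\le\frac{r_{j+1}}{\mathrm e}+\ln2\sum_{g\text{ on the path}}d_g\min\{\beta_g,b_{j+1}\}.\tag{4}$$
If $\Delta\ge r_{j+1}$, this follows from $\Delta\ge\max\{d_g,r_{j+1}\}$. Otherwise every minimum equals $b_{j+1}$, and (4) follows from $\Delta\ln(r_{j+1}/\Delta)\le r_{j+1}/\mathrm e$.

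Since $512/255+2/\mathrm e<4\ln2$, the terms $4r_i$ pay for the total length and for the first terms of (4). An edge $g$ with $b_{i-1}<X_g\le b_i$ occurs only in layers $0,\dots,i-1$, and at most once in each. Its remaining contribution, divided by $\ln2$, is at most
$$d_g\sum_{j=1}^i\bigl(\gamma+b_j-b_{j-1}+\min\{\beta_g,b_j\}\bigr)\le d_g\Bigl(\beta_g+\sum_{j=1}^i(b_j+\gamma)\Bigr).$$
Here the differences sum to $b_i$, the last minimum is at most $\beta_g$, and each earlier minimum is at most $b_j$. ∎

Thus an edge pays for every scale up to the first one that cuts it. This is the cost structure of online bidding, and we use the known strategy of a geometric sequence with a random offset (Chrobak *et al.*, 2008).

LEMMA 3.12. *For a uniform shift $\sigma$ and a suitable independent random scale sequence,*
$$\mathbb E\sum_gW_g\le\frac{(1+\mathrm e)\Phi}{\ln2}-\frac{0.15}k.$$

PROOF. Let $U$ be uniform in $[0,1)$. For $j\ge1$ put
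$$v_j=(5+\gamma)\,\mathrm e^{\,j-1+U},\qquad b_j=\lfloor v_j-4-\gamma\rfloor,$$
and stop at the first $J\ge1$ with $b_J\ge K$. This is a scale sequence. Indeed, $b_1\ge1$, later gaps exceed $5(\mathrm e-1)-1>7$, and $v_J<\mathrm e(K+5+\gamma)$.

Let $X\ge1$ be an integer. For $j\ge1$, the condition $b_j<X$ is equivalent to $v_j<X+4+\gamma$. Integration over $U$ gives
$$\mathbb Ev_1=(\mathrm e-1)(5+\gamma),\qquad\mathbb E\sum_{j\ge1}v_j\mathbf 1[v_j<X+4+\gamma]=X-1.$$
Since $b_{j+1}+4+\gamma\le v_{j+1}$, and $v_{j+1}=\mathrm e\,v_j$ for $j\ge1$,
$$\mathbb E\sum_{j=0}^{J-1}(b_{j+1}+4+\gamma)\mathbf 1[b_j<X]\le\mathrm eX+4\mathrm e-5+(\mathrm e-1)\gamma.\tag{5}$$
This also holds for $X=0$.

Consider a short edge, and drop the subscript $g$. For integers $b\ge0$ we have $\Pr_\sigma(X\le b)=\min\{1,2^bd\}$. In particular, $\Pr(X=0)=d$. With $s=\lceil\beta\rceil-\beta$,
$$\mathbb EX=\sum_{b=0}^{\lceil\beta\rceil-1}(1-2^bd)=\beta+s-2^s+d\le\beta-0.91+d.\tag{6}$$
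Also, $\min\{1,y\}-x\le y(1-x)$ whenever $0\le x\le\min\{1,y\}$. Taking $x=d/r_j$ and $y=d/r_{j+1}$ gives
$$r_{j+1}\Pr_\sigma(b_j<X\le b_{j+1})\le d\,\Pr_\sigma(b_j<X).\tag{7}$$
If $d>r_j$, both sides of (7) are zero.

Use (7) on the term $4r_i$ of $W$, and then apply (5) and (6). Since $\log_2c\le1+\gamma$,
$$\begin{aligned}\mathbb EW&\le d\bigl(\log_2c+\beta+\mathrm e\,\mathbb EX+4\mathrm e-5+(\mathrm e-1)\gamma\bigr)\\&\le d\bigl((1+\mathrm e)\beta+\mathrm e\gamma+4.40+\mathrm ed\bigr).\end{aligned}$$
On the other hand, $-(1-d)\ln(1-d)\ge d(1-d)$ gives
$$\frac{(1+\mathrm e)\varphi(d)}{\ln2}\ge d\bigl((1+\mathrm e)(\beta+\gamma)+5.36(1-d)\bigr).$$
The difference between these bounds is at least $d(\gamma+0.96-8.08d)$. By the choice of $d_0$, this is at least $0.15d\ge0.15/k$.

For a long edge, $W=\log_2c$. The quantity $(1+\mathrm e)\varphi(d_0)/\ln2$ is at least $(1+\mathrm e)(0.468+0.1\gamma)$ when $c\le4$, and at least $(1+\mathrm e)(0.88+0.3\gamma)$ when $c\ge5$. In both cases it exceeds $\log_2c+0.3$. Summing over the edges of $M$ proves the lemma. ∎

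The algorithm, ClockTree, is as follows.

1. Compute and root a minimum spanning tree $M$.
2. For every scale sequence $b$ and every shift $\sigma=(i+\frac12)/(k2^K)$ with $0\le i<k2^K$, compute $\sum_gW_g$ to within $0.01/k$.
3. Output $T(\sigma,b)$ for the pair with the smallest computed value.

THEOREM 3.13. *ClockTree is deterministic and runs in polynomial time. On every input $S$ it returns a clock tree $T$ with rational edge lengths and*
$$\operatorname{cost}(T)\le2(1+\mathrm e)\,\mathrm{OPT}(S)\le2(1+\mathrm e)\,\mathrm{OPT}_{\rm MC}(S).$$

PROOF. There are $O(k^2)$ shifts and at most $2^{3(K+5+\gamma)}=O(c^3k^3)$ scale sequences. All heights are rationals of polynomial size, so the running time is polynomial.

The depths $D(v)$ are multiples of $1/k$. The vector $(X_g)$ is therefore constant as $\sigma$ ranges between consecutive multiples of $1/(k2^K)$. By Lemma 3.12, some pair examined by the algorithm has $\sum_gW_g\le(1+\mathrm e)\Phi/\ln2-0.15/k$. The selected pair is worse by at most $0.02/k$. Lemma 3.11 then gives $\operatorname{cost}(T)\le(1+\mathrm e)k\Phi$, and Lemma 3.10 completes the proof. Adding the root term to all costs preserves the ratio. ∎

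COROLLARY 3.14. *Every input satisfies $\mathrm{OPT}(S)\le\mathrm{OPT}_{\rm MC}(S)\le2(1+\mathrm e)\,\mathrm{OPT}(S)$.*

## 4 DISCUSSION AND CONCLUSION

Given the Unique Games Theorem and $\mathrm{NP}\not\subseteq\mathrm{BPP}$, the approximation threshold of clock ML lies between 1.027 and 7.44. We do not claim that either bound is tight.

Corollary 3.14 says that imposing a clock multiplies the optimal negative log-likelihood by at most a constant, however far the data are from clock-like. The proof depends on the freedom to change the topology, so it gives no guarantee for dating a prescribed tree.

The ratio is a product of two losses: a factor 2 for the spanning tree and a factor $1+\mathrm e$ for the clock. Both are measured against unconstrained trees, and a lower bound that uses the clock might give a better ratio. It also remains open whether the reduction of Section 3.2 can be made deterministic with the same gap.
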